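\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{conjecture}[theorem]{Conjecture}

\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\NFA}{NFA}
\DeclareMathOperator{\nfa}{nfa}
\DeclareMathOperator{\Post}{Post}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The word length threshold for the VC-dimension of nondeterministic finite automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
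Let $d(q,n)$ be the largest number of binary words of length $n$ that can be shattered by nondeterministic finite automata with $q$ states. Kjos-Hanssen, Felix, Kim, Lamb and Takahashi gave the asymptotic lower bound $q^2/4$. We raise the constant from $1/4$ to $1$: whenever $t=n-2\log_2q\ge 8$,
\[
	d(q,n)\ge(1-4/t)q^2-q.
\]

Next, we prove that a loss of order $1/t$ is unavoidable. There is an absolute constant $c>0$ such that, for each $t\ge1$ and all large $q$, we have $d(q,n)\le(1-c/t)q^2$ whenever $n\le2\log_2q+t$.

It follows that $d(q,n)\ge(1-o(1))q^2$ if and only if $n-2\log_2q\to\infty$. The results extend to $b$ letters, with leading constant $b-1$.
\end{abstract}

\section{Introduction}

This article determines how long words of one length must be for $q$-state NFAs over $b$ letters to shatter about $(b-1)q^2$ of them. Ishigami and Tani \cite{IT} reached that number with no restriction on the words. For binary words of equal length, the best bound we know of is the main theorem of Kjos-Hanssen, Felix, Kim, Lamb and Takahashi \cite{KFKLT}, which gives about $q^2/4$ words, or $q^2/2$ if the length is odd. We show that at length $2\log_bq+t$, for large $t$ and for $q$ large in terms of $t$, the VC dimension is
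\[
	\bigl(b-1-\Theta(1/t)\bigr)q^2.
\]
The lower bound (Theorem~\ref{thm:lower}) develops the construction of \cite{KFKLT} and holds for arbitrarily long words. The upper bound (Theorem~\ref{thm:upper}) takes most of the work. It combines a stability theorem of Kahn and Park \cite{KP}, the regularity method of Erd\H{o}s, Frankl and R\"odl \cite{EFR}, and linear algebra.

\subsection{Dimension}

\begin{definition}
	For a family of sets $\mathcal H$ and a set $S$, put $\mathcal H\cap S=\{H\cap S\mid H\in\mathcal H\}$. If this is the power set of $S$, then $\mathcal H$ \emph{shatters} $S$. The greatest size of a shattered set is the \emph{VC dimension} $\dim_{\VC}(\mathcal H)$.
\end{definition}

Our upper bound will lead to set families that only come close to shattering a set. We handle them with the following result.

\begin{theorem}[{Kahn and Park \cite[Theorem 1.5]{KP}}]\label{thm:KP}
	For each $\eps>0$ there is a $\delta>0$ with the following property. If a bipartite graph with sides of sizes $N$ and $2N$ has at least $2^{(1-\delta)N}$ maximal independent sets, then it has an induced matching with at least $(1-\eps)N$ edges.
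\end{theorem}

\begin{lemma}\label{lem:unions}
	Let $\eps,\delta$ be as in Theorem~\ref{thm:KP}. Let $(G_e)_{e\in I}$ be subsets of a set $D$, where $\abs D,\abs I\le N$, and suppose that at least $2^{\abs D-\delta N}$ sets are unions of some of the $G_e$. Then there are $F\subseteq I$ with $\abs F\ge\abs D-\eps N$ and elements $w_e\in D$ for $e\in F$ such that
	\[
		w_e\in G_{e'}\iff e=e'\qquad(e,e'\in F).
	\]
\end{lemma}
\begin{proof}
	Join $w\in D$ to $e\in I$ when $w\in G_e$. Each union $U$ gives its own maximal independent set $(D\setminus U)\cup\{e\mid G_e\subseteq U\}$. Add $N-\abs D$ isolated edges, and then isolated vertices, so that the sides have sizes $N$ and $2N$. This multiplies the number of maximal independent sets by $2^{N-\abs D}$. Take the induced matching given by Theorem~\ref{thm:KP} and drop the added edges.
\end{proof}

\subsection{Automata}

We mostly keep the notation of \cite{KFKLT}. The alphabet is $[b]=\{0,\dots,b-1\}$ with $b\ge2$, and $B_n=[b]^n$. The empty word is $\lambda$, and $v^R$ is the reversal of $v$. By $f\gtrsim g$ we mean $f\ge(1-o(1))g$ as $q\to\infty$.

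\begin{definition}
	Let $\nfa_b(q)$ consist of the NFAs over $[b]$ with state set $Q=[q]$ and start state $0$. Their languages form the class $\NFA_b(q)$. Allowing only one final state gives the subclass $\NFA'_b(q)$.
\end{definition}

A \emph{triple} is an element $(p,a,r)$ of $Q\times[b]\times Q$, that is, a possible transition. For an automaton $M$, let $\Post_M(u)$ be the set of states that $M$ can reach from its start state by reading $u$. Let $\Pre_M(v)$ be the set of states from which it can reach a final state by reading $v$. Thus $uv\in L(M)$ if and only if $\Post_M(u)$ meets $\Pre_M(v)$.

\section{Main results}

The automata of Gruber and Holzer \cite{GH} read the first half of a word down one tree and the second half up another. Using an idea of Hyde and Kjos-Hanssen \cite{HK}, the two trees are identified in \cite{KFKLT}. This gives
\begin{equation}\label{eq:old}
	\dim_{\VC}(\NFA'_2(q)\cap B_n)\gtrsim q^2/4
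\end{equation}
for $n$ growing suitably with $q$ \cite[Theorem 14]{KFKLT}.

We shall use trees in which nearly every edge is labeled $0$, and identify the two trees by reversing each path of $0$s. Almost all transitions on the other letters are then free. The idea of reserving one letter for moving between states also appears in the lower bound of Domaratzki, Kisman and Shallit \cite{DKS} for the number of languages accepted by NFAs.

\begin{definition}
	A finite prefix-closed set $P\subseteq[b]^*$ is an \emph{admissible tree} if $0\in P$, $1\notin P$, and $ua\in P$ implies $u0\in P$ for every word $u$ and letter $a$. Its \emph{height} is the greatest length of a member. A \emph{leaf} is a member with no proper extension in $P$.

	A \emph{chain} is a maximal subset of $P$ of the form $\{u,u0,\dots,u0^j\}$. For $v=u0^i$ in this chain, put $\overline v=u0^{j-i}$.
\end{definition}

The chains partition $P$, and $v\mapsto\overline v$ is an involution. The first words of the chains are $\lambda$ and the members of $P$ ending in a nonzero letter. The last words are the leaves.

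\begin{lemma}\label{lem:tree}
	Let $P$ be an admissible tree with $q$ members, of which $q_a$ end in the letter $a$. If the height of $P$ is at most $(n-1)/2$, then
	\[
		\dim_{\VC}(\NFA'_b(q)\cap B_n)\ge\sum_{a\in[b]}(q-q_a)^2-q.
	\]
\end{lemma}
\begin{proof}
	Name the states by the members of $P$. The start state is $\lambda$ and the final state is $\overline\lambda$. The set
	\[
		F=\{(u,a,\overline v)\mid u,v\in P,\ a\in[b],\ ua\notin P\cup\{1\},\ va\notin P\}
	\]
	has $\sum_a(q-q_a)^2-(q-q_1)$ elements. Given $F'\subseteq F$, let $M$ have these transitions:
	\begin{enumerate}
		\item the loop $(\lambda,1,\lambda)$, and $(u,a,ua)$ for each $ua\in P$;
		\item $(\overline{va},a,\overline v)$ for each $va\in P$;
		\item the members of $F'$.
	\end{enumerate}
	On the letter $0$, the first two kinds coincide. On a nonzero letter, a transition of the first kind ends at the first word of a chain, and one of the second kind begins at a leaf.

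	If $ua\in P\cup\{1\}$, then $u$ is not a leaf. So the only $a$-transition leaving $u$ is the one of the first kind, and by induction $\Post_M(1^ju)=\{u\}$ for all $u\in P$ and $j\ge0$. If $va\in P$, then $\overline v$ is not the first word of its chain. So the only $a$-transition entering $\overline v$ is the one of the second kind, and $\Pre_M(v^R)=\{\overline v\}$ for all $v\in P$.

	For $e=(u,a,\overline v)\in F$, it follows that $M$ accepts
	\[
		w_e=1^{n-1-\abs u-\abs v}\,u\,a\,v^R\in B_n
	\]
	exactly when $e$ is a transition. As $e$ is not of the first two kinds, this means $e\in F'$. Hence the words $w_e$ are distinct and form a shattered set.
\end{proof}

\begin{theorem}\label{thm:lower}
	Let $b,q\ge2$ and suppose that $t=n-2\log_bq\ge2b^2$. Then
	\[
		\dim_{\VC}(\NFA'_b(q)\cap B_n)\ge\Bigl(b-1-\frac4t\Bigr)q^2-q.
	\]
\end{theorem}
\begin{proof}
	An admissible tree with $m$ leaves has $m$ chains, so $\sum_{a\ne0}q_a=m-1$. The bound in Lemma~\ref{lem:tree} is then at least $(b-1)q^2-2(m-1)q-q$. Put $k=\lceil t/2\rceil\ge b^2$. It suffices to find an admissible tree with $q$ members, height at most $(n-1)/2$, and $m-1\le q/k$.

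	\emph{Case 1: $q\le k$.} Take $P=\{0^i\mid i<q\}$. Here $m=1$, and $n>2k-2\ge2(q-1)$.

	\emph{Case 2: $q>k$.} Let $h=\lceil\log_b(q/k)\rceil$. The words $0x0^{k-1}$ with $x\in B_h$ have at least $kb^h\ge q$ prefixes in all. Let $P$ consist of the first $q$ prefixes in dictionary order. This tree is admissible. A prefix $u$ of less than full length is immediately followed by $u0$, so all leaves but at most one have the form $0x0^{k-1}$. Each such leaf accounts for the $k$ members $0x0^i$, $i<k$, whence $(m-1)k\le q$. The height is at most $h+k$, and
	\[
		2(h+k)+1<2\log_bq-2\log_bk+2k+3\le2\log_bq+2k-1<n+1.\qedhere
	\]
\end{proof}

Thus the constant $1/4$ in \eqref{eq:old} becomes $1$ as soon as $n-2\log_2q\to\infty$. Our second theorem, proved in Section~\ref{sec:short}, shows that the term $4/t$ has the right order, even if many final states are allowed.

\begin{theorem}\label{thm:upper}
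	There is an absolute constant $c>0$ such that for all $b\ge2$ and $t\ge1$, all $q\ge q_0(b,t)$, and all $n\le2\log_bq+t$,
	\[
		\dim_{\VC}(\NFA_b(q)\cap B_n)\le\Bigl(b-1-\frac ct\Bigr)q^2.
	\]
\end{theorem}

For comparison, the bounds of Ishigami and Tani for unrestricted words are
\[
	(b-1)q^2\le\dim_{\VC}(\NFA_b(q))\le bq^2;
\]
see \cite[Theorem 4.1]{IT} or \cite[Theorem 15]{KFKLT}. We can now say exactly when their lower bound holds asymptotically within one length.

\begin{corollary}\label{cor:threshold}
	Fix $b\ge2$ and let $n=n(q)$. Then
	\[
		\dim_{\VC}(\NFA'_b(q)\cap B_n)\gtrsim(b-1)q^2\iff n-2\log_bq\to\infty.
	\]
	If $n-2\log_bq$ tends to infinity slowly enough, the dimension is $(b-1+o(1))q^2$. Both statements also hold for $\NFA_b(q)$.
\end{corollary}
\begin{proof}
	If $n-2\log_bq\to\infty$, use Theorem~\ref{thm:lower}. Otherwise the difference is at most some fixed $t$ for infinitely many $q$, and Theorem~\ref{thm:upper} applies. For the second statement, choose $t(q)\to\infty$ with $q\ge q_0(b,t(q))$ for large $q$. Both theorems then apply if the difference tends to infinity and is at most $t(q)$.
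\end{proof}

\begin{remark}
	For every $n\ge2q-1$, the tree in Case 1 gives the lower bound $(b-1)q^2-q+1$.

	At the other extreme, let $b=2$ and $n\ge2\log_2q+2$, and put $h=\lfloor(n-1)/2\rfloor$. The words of $0B_{h-1}$ have $2^h\ge q$ prefixes. Taking the first $q$ in dictionary order, Lemma~\ref{lem:tree} gives at least $(q+1)^2/2-q>q^2/2$ words, for either parity of $n$. We claim no improvement of \eqref{eq:old} for $n<2\log_2q+2$.
\end{remark}

\section{Decreasing the word length}\label{sec:short}

The proof of Theorem~\ref{thm:upper} has three steps. In Lemma~\ref{lem:tree}, each shattered word is switched on by a transition of its own. We first show that every large shattered set of short words essentially arises in this way (Proposition~\ref{prop:reduce}). Next we show that, if there are nearly $(b-1)q^2$ such transitions, they form a large row and a large column (Lemma~\ref{lem:wide}). Finally, a large row and column force a loss of order $q^2/t$ (Proposition~\ref{prop:linear}).

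A set $F$ of triples has $bq$ \emph{rows} and $bq$ \emph{columns}, counted by their indices:
\[
	\row(p,a)=\{r\mid(p,a,r)\in F\},\qquad\col(a,r)=\{p\mid(p,a,r)\in F\}.
\]
For an automaton $A$, define $\Post_A^F(u)$ and $\Pre_A^F(v)$ in the same way as $\Post_A(u)$ and $\Pre_A(v)$, but using paths that take one step in $F$ and all other steps in $A$. A triple $(p,a,r)$ \emph{completes} a word $w$ \emph{after} $u$ if $w=uav$ with $p\in\Post_A(u)$ and $r\in\Pre_A(v)$.

\begin{definition}
	An \emph{$\eps$-switchboard} of length $n$ consists of $A\in\nfa_b(q)$, a set $F$ of triples, and for each $e=(p,a,r)\in F$ a word $w_e=u_eav_e\in B_n$, such that:
	\begin{enumerate}
		\item[(S1)] $e$ completes $w_e$ after $u_e$;
		\item[(S2)] if $e'\in F$ completes $w_e$ after $u$, then $e'=e$ and $\abs u\ge\abs{u_e}$;
		\item[(S3)] $\abs{\Post_A^F(u_e)\cap\col(a,r)}\le\eps q$ and $\abs{\Pre_A^F(v_e)\cap\row(p,a)}\le\eps q$.
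	\end{enumerate}
\end{definition}

These conditions survive when $F$ is replaced by a subset. By (S1) and (S2),
\begin{equation}\label{eq:single}
	\Post_A(u_e)\cap\col(a,r)=\{p\},\qquad\Pre_A(v_e)\cap\row(p,a)=\{r\}.
\end{equation}

We need a standard consequence of Szemer\'edi's regularity lemma, whose argument goes back to \cite{EFR}.

\begin{lemma}\label{lem:regularity}
	There is a family of $2^{o(m^2)}$ pairs $(H^0,H^1)$ of graphs on $[m]$, in which $H^0$ has $o(m^2)$ edges and $H^1$ is triangle-free, such that every triangle-free graph $H$ on $[m]$ satisfies $H^0\subseteq H\subseteq H^0\cup H^1$ for one of the pairs.
\end{lemma}
\begin{proof}
	Fix $\eta>0$. The regularity and triangle counting lemmas \cite[Chapter 2]{Zhao} give a partition of the vertices of $H$ into at most $k=k(\eta)$ parts with two properties. At most $\eta m^2$ edges lie inside parts, in irregular pairs or in sparse pairs; let these form $H^0$. And no three of the remaining pairs form a triangle; let $H^1$ be the union of the complete bipartite graphs on those pairs. There are at most $k^m2^{k^2}\sum_{i\le\eta m^2}\binom{m^2}{i}$ outcomes. Let $\eta$ tend to $0$ slowly with $m$.
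\end{proof}

\begin{proposition}\label{prop:reduce}
	Fix $b$, $t$ and $\eps>0$. Let $q$ be large and $n\le2\log_bq+t$. If $\NFA_b(q)$ shatters $S\subseteq B_n$, where $q^2/2\le\abs S\le bq^2$, then there is an $\eps$-switchboard of length $n$ with $\abs F\ge\abs S-\eps q^2$.
\end{proposition}
\begin{proof}
	Put $N=bq^2$. Let $\delta\le\eps/(2b)$ be a constant that Theorem~\ref{thm:KP} provides for $\eps/(2b)$. Choose a constant $0<\theta<1/10$ so small that there are at most $2^{\delta N/3}$ sets of at most $5\theta q^2$ triples. Let $h$ be the greatest integer with $b^h\le\theta q$. Since $b^n\ge q^2/2$, we have $2h<n$. Also $n-2h=O(1)$ and $b^{n-h}=O(q)$. Call $i$ \emph{central} if $h\le i\le n-h$.

	\emph{The type of an automaton.} For $M\in\nfa_b(q)$ and central $i$, form a tripartite graph on the disjoint union of $B_i$ (prefixes), $Q$, and $B_{n-i}$ (suffixes). Join a prefix $u$ to the states in $\Post_M(u)$, a suffix $v$ to the states in $\Pre_M(v)$, and $u$ to $v$ if $M$ rejects $uv$. This graph is triangle-free and has $\Theta(q)$ vertices. Choose a pair $(H_i^0,H_i^1)$ for it by Lemma~\ref{lem:regularity}.

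	We delete transitions from $M$ to get an automaton $A$ such that:
	\begin{enumerate}
		\item[(a)] $\Post_A(x)=\Post_M(x)$ and $\Pre_A(x)=\Pre_M(x)$ whenever $\abs x\le h$;
		\item[(b)] if $H_i^0$ joins a state $s$ to a prefix $u$, then $s\in\Post_A(u)$, and if it joins $s$ to a suffix $v$, then $s\in\Pre_A(v)$.
	\end{enumerate}
	For (a), given a nonempty $x$ with $\abs x\le h$ and $s\in\Post_M(x)$, keep the last transition of one witnessing path; treat $\Pre$ symmetrically. This keeps at most $4b^hq\le4\theta q^2$ transitions, and (a) follows by induction on $\abs x$. For (b) it now suffices to keep the last $i-h$, respectively the first $n-i-h$, transitions of one witnessing path for each edge concerned. This adds $o(q^2)$ transitions, so $A$ has at most $5\theta q^2$.

	The \emph{type} of $M$ consists of $A$, including its final states, and the pairs $(H_i^0,H_i^1)$. For large $q$ there are at most $2^{\delta N/2}$ types. Hence the automata of some one type form a class $\mathcal C$ whose languages cut out at least $2^{\abs S-\delta N/2}$ subsets of $S$. Fix this type.

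	\emph{Removing exceptional words.} Remove from $S$ the words on which all members of $\mathcal C$ agree. There are at most $\delta N/2$ of these. Also remove $w$ if, for some factorization $w=uv$ with $i=\abs u$ central, the graph $H_i^0$ joins $u$ to $v$ or gives one of them degree more than $\eps q/2$. There are $o(q^2)$ such edges and $o(q)$ such vertices, and each vertex accounts for $O(q)$ words. So the remaining set $D$ has size at least $\abs S-\delta N$. The class $\mathcal C$ cuts out at least $2^{\abs D-\delta N/2}$ subsets of $D$.

	Let $w=uv\in D$ with $i=\abs u$ central. Some member of $\mathcal C$ rejects $w$. Therefore $A$ rejects $w$, and $H_i^1$ joins $u$ to $v$. As $H_i^1$ is triangle-free, for all $M,M'\in\mathcal C$ we have
	\begin{equation}\label{eq:meet}
		s\in\Post_M(u)\cap\Pre_{M'}(v)\implies H_i^0\text{ joins $s$ to $u$ or to $v$}.
	\end{equation}

	\emph{One transition suffices for acceptance.} Suppose $M\in\mathcal C$ accepts $w=a_1\dots a_n\in D$ along the states $s_0,\dots,s_n$. By \eqref{eq:meet} and (b), each central $i$ satisfies
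	\[
		s_i\in\Post_A(a_1\dots a_i)\quad\text{or}\quad s_i\in\Pre_A(a_{i+1}\dots a_n).
	\]
	It cannot satisfy both, since $A$ rejects $w$. By (a), the first holds for $i=h$ and the second for $i=n-h$. So for some $i$ the first holds at $i$ and the second at $i+1$. The transition $(s_i,a_{i+1},s_{i+1})$ of $M$ then completes $w$. Conversely, if a transition of $M$ completes $w$, then $M$ accepts $w$.

	Let $I$ be the set of all transitions of members of $\mathcal C$, and let $G_e$ be the set of words in $D$ that $e$ completes. We have shown that $L(M)\cap D$ is the union of the $G_e$ over the transitions $e$ of $M$. Lemma~\ref{lem:unions} gives $F\subseteq I$ and words $w_e\in D$ such that $e$ is the only member of $F$ completing $w_e$, and
	\[
		\abs F\ge\abs D-\eps N/(2b)\ge\abs S-\eps q^2.
	\]
	Let $u_e$ be the shortest prefix after which $e$ completes $w_e$. Then (S1) and (S2) hold.

	\emph{Verification of (S3).} Let $e=(p,a,r)\in F$ be a transition of $M\in\mathcal C$. If $\abs{u_e}<h$, then $r\in\Post_M(u_ea)=\Post_A(u_ea)$, and $A$ would accept $w_e$. Thus $\abs{u_e}\ge h$, and likewise $\abs{v_e}\ge h$. So $i=\abs{u_e}$ and $i+1$ are central.

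	Let $s\in\Post_A^F(u_e)\cap\col(a,r)$. Every member of $\mathcal C$ contains $A$, and every element of $F$ occurs in some member. Hence $s\in\Post_{M_1}(u_e)\cap\Pre_{M_2}(av_e)$ for some $M_1,M_2\in\mathcal C$. By \eqref{eq:meet}, $s$ is a neighbor of $u_e$ or of $av_e$ in $H_i^0$. As $w_e\in D$, there are at most $\eps q$ such neighbors. The other half of (S3) follows in the same way from the factorization $(u_ea)v_e$.
\end{proof}

In the odd-length construction of \cite{KFKLT}, every nonempty row and column has about $q/2$ elements. The next lemma shows that a switchboard close to the size $(b-1)q^2$ must have larger ones.

\begin{lemma}\label{lem:wide}
	Let $\sigma=10^{-4}$ and $\eps\le10^{-6}$. Suppose that an $\eps$-switchboard has $\abs F\ge(b-1-\sigma)q^2$ and that every $u_e$ is nonempty. Then it has a column $X$ and a row $Y$ with $\abs X+\abs Y\ge(1+\sigma/2)q$.
\end{lemma}
\begin{proof}
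	Let $X$ be a largest column and $Y$ a largest row. Both have size at least $\abs F/(bq)$, which settles the case $b\ge3$. Let $b=2$, so that $\abs X,\abs Y\ge(1-\sigma)q/2$. If the lemma fails, all rows and columns have size at most $(1/2+\sigma)q$. Call one \emph{short} if its size is below $0.49q$. Since $\abs F\ge(1-\sigma)q^2$, at most $300\sigma q=0.03q$ rows and at most $0.03q$ columns are short.

	For $e=(p,a,r)\in F$, choose a path of $A$ labeled $u_e$ from the start state to $p$. If its last transition is $(s,a',p)$, put $\pi(e)=(s,a')$. Then:
	\begin{enumerate}
		\item[(i)] $\pi$ is injective on the triples of each column. Indeed, $\pi(p',a,r)=\pi(e)$ gives $p'\in\Post_A(u_e)$, so $p'=p$ by \eqref{eq:single}.
		\item[(ii)] $\abs{\row(\pi(e))\cap\col(a,r)}\le\eps q$. This follows from (S3), because $\row(\pi(e))\subseteq\Post_A^F(u_e)$.
		\item[(iii)] If $(p',a,r)$ is a transition of $A$, then $p'\notin\row(\pi(e))$. Otherwise $(s,a',p')\in F$ would complete $w_e$ after a proper prefix of $u_e$, contrary to (S2).
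	\end{enumerate}

	Apply $\pi$ to the triples of the column $X$, and let $a$ now denote the more frequent letter among the values. We get $X'\subseteq X$ with $\abs{X'}\ge(1-\sigma)q/4$, and a bijection $p\mapsto p^*$ from $X'$ to a set $R\subseteq Q$, such that $(p^*,a,p)$ is a transition of $A$ and $\abs{\row(p^*,a)\cap X}\le\eps q$. It follows that
	\[
		\sum_{p\in X'}\abs{\col(a,p)\cap R}\le\eps q^2,
	\]
	so at most $0.001q$ of the terms exceed $0.001q$. Hence at least $0.21q$ states $p\in X'$ have a column $\col(a,p)$ that is not short and has at most $0.001q$ elements in $R$.

	Fix such a $p$. By (i), the triples of the column $\col(a,p)$ have at least $0.46q$ distinct values $\pi(e)$ whose rows are not short. By (ii), each such row, together with $\col(a,p)$, covers all but at most $(0.02+\eps)q$ states. So
	\[
		\abs{R\setminus\row(\pi(e))}\le0.022q,
	\]
	while $p^*\in R\setminus\row(\pi(e))$ by (iii). We have produced at least $0.21\cdot0.46\,q^2>0.09q^2$ distinct pairs $(\pi(e),p^*)$. But each of the $2q$ row indices occurs in at most $0.022q$ of them, a contradiction.
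\end{proof}

Linear representations of dimension $q$ have $bq^2+2q$ parameters, of which $q^2$ correspond to a change of basis; see \cite{BR} for background. The next proof starts from a form of this classical count. We then grade paths by an indeterminate and use a bound on degrees, in the spirit of Kronecker's minimal indices for matrix pencils, to find many parameters that $F$ leaves unused.

\begin{proposition}\label{prop:linear}
	Suppose that an $\eps$-switchboard of length $n$ has $\abs{u_e},\abs{v_e}\ge g\ge1$ for all $e\in F$, and has a column $X$ and a row $Y$ with $\abs X+\abs Y\ge(1+\kappa)q+2b^g$, where $\kappa>0$. Then
	\[
		\abs F\le(b-1)q^2+2q-\frac{(\kappa^2-2\eps)q^2}{2(n-2g)}.
	\]
\end{proposition}
\begin{proof}
	Let $A_w$ be the $Q\times Q$ matrix counting the paths of $A$ labeled $w$. Let $\alpha_\lambda$ be the row vector indicating the start state and $\beta_\lambda$ the column vector indicating the final states. Both are nonzero, as $F\ne\emptyset$. The vectors $\alpha_u=\alpha_\lambda A_u$ and $\beta_v=A_v\beta_\lambda$ are nonnegative, with supports $\Post_A(u)$ and $\Pre_A(v)$. Let $V$ and $W$ be the real spans of all the $\alpha_u$ and of all the $\beta_v$, respectively. Put
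	\[
		E=V\otimes\R^{[b]}\otimes W.
	\]
	We identify letters with the standard basis of $\R^{[b]}$, and view an element of $E$ as a vector with one coordinate for each triple.

	\emph{Counting parameters.} Define $\partial^+,\partial^-\colon E\to V\otimes W$ by
	\[
		\partial^+(\xi\otimes a\otimes\eta)=\xi A_a\otimes\eta,\qquad
		\partial^-(\xi\otimes a\otimes\eta)=\xi\otimes A_a\eta.
	\]
	Extend scalars to the field $K=\R(z)$ of rational functions. Then $\partial=z\partial^+-\partial^-$ induces a $K$-linear map
	\[
		K\otimes E\longrightarrow K\otimes(V/\R\alpha_\lambda)\otimes(W/\R\beta_\lambda).
	\]
	This map is onto. Indeed, the identity
	\[
		z\,\alpha_{ua}\otimes\eta=\partial(\alpha_u\otimes a\otimes\eta)+\alpha_u\otimes A_a\eta
	\]
	shows by induction on $\abs u$ that its image contains the class of $\alpha_u\otimes\eta$ for every $\eta\in W$. So its kernel $Z$ satisfies
	\[
		\dim_KZ=b\dim V\dim W-(\dim V-1)(\dim W-1)\le(b-1)q^2+2q.
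	\]

	For a word $w$ of any length, put
	\[
		\gamma(w)=\sum_{w=uav}z^{\abs u}\,\alpha_u\otimes a\otimes\beta_v.
	\]
	The sum $\partial\gamma(w)$ telescopes to $z^{\abs w}\alpha_w\otimes\beta_\lambda-\alpha_\lambda\otimes\beta_w$, so $\gamma(w)\in Z$. By nonnegativity, the coordinate of $\gamma(w)$ at a triple is nonzero exactly when that triple completes $w$. By (S1) and (S2), the vectors $\gamma(w_e)$ show that the coordinate projection $Z\to K^F$ is onto. If $Z_0$ is its kernel, then
	\begin{equation}\label{eq:count}
		\abs F+\dim_KZ_0\le(b-1)q^2+2q.
	\end{equation}

	\emph{Constructing elements of $Z_0$.} For $p\in X$, write $u_p$ for $u_e$, where $e$ is the triple of the column $X$ that begins at $p$. For $r\in Y$, write $v_r$ for $v_e$, where $e$ is the triple of the row $Y$ that ends at $r$. By \eqref{eq:single}, the $\alpha_{u_p}$ are linearly independent, and so are the $\beta_{v_r}$.

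	Let $V_0$ and $W_0$ be spanned by the $\alpha_x$ and by the $\beta_x$, respectively, with $\abs x\le g$. Each has dimension at most $2b^g$. In the span of the $\alpha_{u_p}$, the vectors supported on $Y$ form a space of dimension at least $\abs X+\abs Y-q$. This space has a subspace $V_1$ with $V_1\cap V_0=0$ and $\dim V_1\ge\kappa q$. Likewise, the span of the $\beta_{v_r}$ has a subspace $W_1$ of vectors supported on $X$, with $W_1\cap W_0=0$ and $\dim W_1\ge\kappa q$.

	Each $\tau\in V_1\otimes W_1$ has unique expansions
	\[
		\tau=\sum_{p\in X,\,r\in Y}\tau_{pr}\,\alpha_{u_p}\otimes\beta_{v_r}
		=\sum_{p\in X}\alpha_{u_p}\otimes\eta_p
		=\sum_{r\in Y}\xi_r\otimes\beta_{v_r},
	\]
	and here $\eta_p\in W_1$ and $\xi_r\in V_1$. Let $T$ consist of those $\tau$ for which every $\eta_p$ vanishes on $\Post_A^F(u_p)$ and every $\xi_r$ vanishes on $\Pre_A^F(v_r)$. Since $\eta_p$ is supported on $X$ and $\xi_r$ on $Y$, by (S3) these are at most $2\eps q^2$ linear conditions. Thus
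	\begin{equation}\label{eq:T}
		\dim_\R T\ge(\kappa^2-2\eps)q^2.
	\end{equation}

	For $\tau\in T$, define
	\[
		\omega(\tau)=\sum_{p,r}\tau_{pr}\,z^{-\abs{u_p}}\gamma(u_pv_r)\in Z.
	\]
	Separating the letters of $u_p$ from those of $v_r$ gives
	\begin{align*}
		\omega(\tau)={}&\sum_{p}\ \sum_{u_p=xay}z^{-\abs y-1}\,\alpha_x\otimes a\otimes A_y\eta_p\\
		&+\sum_{r}\ \sum_{v_r=xay}z^{\abs x}\,\xi_rA_x\otimes a\otimes\beta_y.
	\end{align*}
	Suppose a term of the first sum were nonzero at $(s,a,s')\in F$. Then $s\in\Post_A(x)$, and a path of $A$ labeled $y$ would lead from $s'$ to a state where $\eta_p$ is nonzero. That state lies in $\Post_A^F(u_p)$, contrary to $\tau\in T$. Symmetrically, every term of the second sum vanishes on $F$. Hence $\omega(\tau)\in Z_0$.

	\emph{Bounding the degrees.} Let $E_0\subseteq E$ be spanned by the tensors $\alpha_u\otimes a\otimes\beta_v$ with $\abs u<g$ or $\abs v<g$. Let $\overline\omega(\tau)$ be the image of $\omega(\tau)$ in $K\otimes(E/E_0)$.

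	The $\R$-linear map $\overline\omega$ is injective. To see this, note that $\partial^-$ sends the coefficient of $z^0$ in $\omega(\tau)$ to $\tau$. If $\overline\omega(\tau)=0$, then
	\[
		\tau\in\partial^-E_0\subseteq V_0\otimes W+V\otimes W_0.
	\]
	But $V_1\otimes W_1$ embeds in $(V/V_0)\otimes(W/W_0)$, so $\tau=0$.

	Put $\ell=n-2g\ge1$. A factorization $u_pv_r=uav$ contributes to $\overline\omega(\tau)$ only if $\abs u,\abs v\ge g$. Its exponent is $\abs u-\abs{u_p}=\abs{v_r}-1-\abs v$. Since $\abs{u_p},\abs{v_r}<n-g$, this lies strictly between $-\ell$ and $\ell$.

	Let $\Delta\le\dim_KZ_0$ be the dimension of the $K$-span of $\overline\omega(T)$. In a fixed real basis of $E/E_0$, some $\Delta$ coordinates determine every vector of this span. For vectors in $\overline\omega(T)$, each coordinate is a real combination of the powers $z^j$ with $-\ell<j<\ell$. Consequently
	\[
		\dim_\R T\le2\ell\Delta\le2\ell\dim_KZ_0.
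	\]
	Together with \eqref{eq:count} and \eqref{eq:T}, this proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
	We prove the bound $(b-1-5\cdot10^{-11}/t)q^2$ for $t\ge50$. The case $t=50$ covers all smaller $t$, so the theorem follows with $c=10^{-12}$.

	It suffices to bound the size of a shattered set $S\subseteq B_n$ with $q^2/2\le\abs S\le bq^2$, since smaller sets satisfy the bound and subsets of shattered sets are shattered. Let $\sigma=10^{-4}$ and $\kappa=\sigma/4$, and fix $0<\eps<\kappa^2/2$. For large $q$, Proposition~\ref{prop:reduce} gives an $\eps$-switchboard with $\abs F\ge\abs S-\eps q^2$.

	Let $g=\lfloor\log_bq-t\rfloor$. Then $g\ge1$ for large $q$, and
	\[
		b^g\le2^{-t}q,\qquad n-2g\le3t+2\le4t.
	\]
	Delete from $F$ every $e$ with $\abs{u_e}<g$ or $\abs{v_e}<g$. By \eqref{eq:single}, the words $u_e$ are distinct within each column, and the $v_e$ within each row. So at most $2bq\cdot b^g/(b-1)\le4\cdot2^{-t}q^2$ triples are deleted.

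	The remaining set $F'$ satisfies
	\[
		\abs{F'}\le\Bigl(b-1-\frac{\kappa^2-2\eps}{8t}\Bigr)q^2+2q.
	\]
	This is immediate if $\abs{F'}<(b-1-\sigma)q^2$. Otherwise Lemma~\ref{lem:wide} supplies a column and a row of total size at least $(1+\sigma/2)q\ge(1+\kappa)q+2b^g$, and Proposition~\ref{prop:linear} applies. Therefore
	\[
		\frac{\abs S}{q^2}\le b-1-\frac{\kappa^2-2\eps}{8t}+4\cdot2^{-t}+\eps+\frac2q.
	\]
	We have $\kappa^2/8>7\cdot10^{-11}$, and $4\cdot2^{-t}<10^{-12}/t$ for $t\ge50$. Taking $\eps$ small and then $q$ large finishes the proof.
\end{proof}

Because of the regularity lemma, $q_0(b,t)$ is very large, and Theorem~\ref{thm:upper} gives no upper bound for lengths such as $n=3\log_bq$. We have also determined only the order of the second term. We expect its constant to be the one in Theorem~\ref{thm:lower}.

\begin{conjecture}
	Fix $b\ge2$. If $t=n-2\log_bq$ tends to infinity sufficiently slowly with $q$, then
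	\[
		\dim_{\VC}(\NFA_b(q)\cap B_n)=\Bigl(b-1-\frac{4+o(1)}t\Bigr)q^2.
	\]
\end{conjecture}

\end{document}
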